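\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\lmin}{\lambda_{\mathrm{min}}}
\newcommand{\lmax}{\lambda_{\mathrm{max}}}
\newcommand{\pto}{\stackrel{p}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Proof of Bernstein--von Mises\\ for Adaptively Collected Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When an experiment chooses each measurement in light of the earlier ones, the maximum likelihood estimator (MLE) can be far from normally distributed. Du, Nair and Janson showed that in the linear Gaussian model the posterior is nevertheless close in total variation to the usual normal approximation, under a mild eigenvalue condition and even for unbounded priors. Their proof rests on the Lai--Wei consistency theorem for the MLE and a truncation to random ellipsoids. We prove the same theorem from first principles in under a page, using neither. The idea is to compare the likelihood at a parameter with the likelihood halfway between that parameter and the truth. This bounds the normalized likelihood by an exponentially small factor times a likelihood ratio, and a likelihood ratio has mean one however the data were collected. Markov's inequality finishes the proof. The argument also gives a finite-sample bound, and it covers Gaussian multi-armed and linear bandits, including triangular arrays.
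\end{abstract}

\section{Introduction}

Bandit algorithms, adaptive trials and feedback controllers all use past observations to decide what to observe next. This feedback complicates frequentist uncertainty quantification, since the maximum likelihood estimator (MLE) may be asymptotically non-normal or even inconsistent \cite{lai1982}. It leaves Bayes' rule unchanged, because the sampling rule cancels from the posterior. One may therefore ask whether the Bernstein--von Mises (BvM) theorem \cite[Theorem 10.1]{vaart1998} survives: does the posterior still forget the prior and approach a normal distribution centered at the MLE?

Du, Nair and Janson \cite{du2025} showed that it does in the adaptive linear Gaussian model, provided the smallest eigenvalue of the Gram matrix diverges faster than the logarithm of the largest. Their proof first locates the MLE, by appeal to the consistency theorem of Lai and Wei \cite{lai1982}, and then studies the posterior around it. The difficulty caused by adaptivity is contained in that appeal.

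\paragraph{Contributions} We show that there is no need to locate the MLE. Section~\ref{general} states the main theorem of \cite{du2025} under its original hypotheses and explains the one-line identity from which it follows. The complete proof is Appendix~\ref{proof:bvm}. It needs no lemmas, and its only tools are iterated expectation, Tonelli's theorem and Markov's inequality. Section~\ref{bandits} uses the same identity to recover the two Gaussian bandit theorems of \cite{du2025}, and extends the one for linear bandits to triangular arrays.

\paragraph{Notation and Terminology.} We write $\beta_0$ for the true parameter, and all probabilities and expectations are taken under it. The extreme eigenvalues of a symmetric matrix $A$ are $\lmin(A)$ and $\lmax(A)$, the Euclidean norm is $\|\cdot\|$, and $\n(\cdot\,;\mu,\sigma^2)$ is the normal density. The total variation (TV) distance is half the $L^1$ distance between densities. In a \emph{triangular array}, the sampling rule and the length of the $n$th trajectory may depend on $n$, while $\beta_0$, the noise variance and the prior stay fixed.

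\section{Background}\label{background}

Posterior normality for dependent data has been studied under general conditions on the log-likelihood \cite{heyde1979,sweeting1987,weng2008}. For adaptive normal linear models, Woodroofe \cite{woodroofe1989} and Woodroofe and Coad \cite{woodroofe1997} used Stein's identity to expand coverage probabilities averaged over a prior. The closest work to ours is \cite{du2025}, which contains the only earlier proof of Theorem~\ref{theorem:bvm} that we know.

The consistency theorem behind that proof \cite[Theorem 1]{lai1982} is obtained from a recursion for a self-normalized quadratic form, a log-determinant estimate and martingale convergence theorems. It could be replaced by a self-normalized tail inequality, proved by the method of mixtures \cite{robbins1970,pena2004,abbasi2011} or through regret bounds for online regression \cite{chen2026}. One would then prove the inequality, convert it from the regularized to the unregularized estimator, deduce consistency, and still have to control the posterior around the MLE. Our argument bounds the posterior error directly and never estimates a self-normalized quantity.

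Its ingredients are classical. Integrating a likelihood ratio over the parameter and applying Markov's inequality is standard in posterior consistency \cite{schwartz1965}, and it is also the first step of the method of mixtures. Our midpoint identity is a rearrangement of the usual computation of the Hellinger affinity of two Gaussians. Square roots of likelihood ratios were used to control posterior tails by Ibragimov and Has'minskii \cite{ibragimov1981}, Walker and Hjort \cite{walker2001} and Walker \cite{walker2004}. The opening reduction to unnormalized densities follows \cite{du2025}. What we add is the observation that the midpoint identity, applied pathwise to the \emph{normalized} likelihood, replaces both consistency and the random truncation.

\section{BvM on Adaptive Linear Gaussian Data}\label{general}

We use the model of \cite{du2025}. Let $H_j=((x_1,y_1),\ldots,(x_j,y_j))$ be the history after $j$ steps. An arbitrary sampling rule $\Lambda$, which does not depend on the unknown $\beta\in\R^p$, generates the data according to
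\begin{equation}\label{model}
x_j \mid H_{j-1}\sim\Lambda(\cdot\mid H_{j-1}),
\qquad
y_j\mid H_{j-1},x_j\sim\n(x_j^\top\beta,\sigma^2),
\end{equation}
where $\sigma^2>0$ is known. Let $\X_n$ have rows $x_1^\top,\ldots,x_n^\top$, let $\y_n=(y_1,\ldots,y_n)^\top$, and let $\hat\beta_n=(\X_n^\top\X_n)^{-1}\X_n^\top\y_n$ be the MLE. For a prior density $\pi$ with posterior $\pi(\cdot\mid H_n)$, put
\[
D_n=\bigl\|\pi(\cdot\mid H_n)-\n\bigl(\hat\beta_n,\sigma^2(\X_n^\top\X_n)^{-1}\bigr)\bigr\|_{\mathrm{TV}},
\]
with the convention that $D_n=1$ when $\X_n^\top\X_n$ is singular.

\begin{theorem}[{\cite[Theorem 1]{du2025}}]\label{theorem:bvm}
In model \eqref{model}, suppose that:
\begin{enumerate}
\item[(i)] $\lmin(\X_n^\top\X_n)\pto\infty$ and $\log\lmax(\X_n^\top\X_n)=o_p(\lmin(\X_n^\top\X_n))$;
\item[(ii)] the prior density $\pi$ is continuous at $\beta_0$, and $\pi(\beta_0)>0$.
\end{enumerate}
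Then $D_n\pto0$.
\end{theorem}

The proof, in Appendix~\ref{proof:bvm}, works in the coordinate $h=\beta-\beta_0$. Let $V_n=\X_n^\top\X_n/\sigma^2$, let $L_n(h)$ be the likelihood ratio of $\beta_0+h$ to $\beta_0$, and let $\phi_n$ be $L_n$ normalized to integrate to one. Then $\phi_n$ is exactly the normal density in the theorem. The prior is nearly constant near $h=0$, so the task is to show that $\phi_n$ is small elsewhere. Because $\log L_n$ is quadratic,
\[
\phi_n(h)\;=\;
\underbrace{\phi_n(h/2)}_{\le\,\lmax(V_n)^{p/2}}\;\cdot\;
\underbrace{e^{-h^\top V_nh/4}}_{\le\, e^{-\lmin(V_n)\|h\|^2/4}}\;\cdot\;
\underbrace{L_n(h/2)}_{\text{mean one}}.
\]
Condition (i) says that away from $h=0$ the second factor overwhelms the first. The third factor has mean one under every sampling rule. The MLE plays no role, since the maximum height of a normal density does not depend on its center.

\begin{remark}
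The proof handles each $n$ separately, and its constants do not depend on the sampling rule or the trajectory length. It therefore applies verbatim to triangular arrays. It also uses condition (i) in probability, as stated, whereas \cite[Theorem 1]{lai1982} is formulated with almost sure hypotheses.
\end{remark}

The inequality that ends the proof is explicit. To state it as a finite-sample bound, let
\begin{equation}\label{defs}
f(h)=\frac{\pi(\beta_0+h)}{\pi(\beta_0)},\qquad
\omega(\delta)=\sup_{\|h\|\le\delta}|f(h)-1|,\qquad
C=\int_{\R^p}|f(h)-1|\,e^{-\|h\|^2}\,dh.
\end{equation}
The constant $C$ is finite and positive because $f$ is integrable.

\begin{corollary}\label{cor:finite}
In model \eqref{model}, assume (ii) and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, simultaneously for all $\delta>0$ and all $n$ with $\lmin(V_n)\ge4$,
\[
D_n\le\omega(\delta)+\frac{C}{\alpha}\,\lmax(V_n)^{p/2}\,e^{-(\lmin(V_n)/4-1)\delta^2}.
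\]
In particular, if both limits in (i) hold almost surely, then $D_n\to0$ almost surely.
\end{corollary}

Corollary~\ref{cor:finite} is proved in Appendix~\ref{proof:finite}.

\section{BvM on Gaussian Multi-armed and Linear Bandits}\label{bandits}

A bandit algorithm may play one arm exponentially more often than another, which violates condition (i). Du, Nair and Janson observed that for bounded priors it is enough to impose the condition arm by arm. Let $p=Kd$ and divide the coordinates into $K$ blocks of size $d$, one for each arm. A covariate carries the current context in the block of the chosen arm and is zero elsewhere. The Gram matrix is then block diagonal, and we call its blocks $G_{n,1},\ldots,G_{n,K}$.

\begin{theorem}\label{theorem:bandit}
Consider a triangular array of trajectories from model \eqref{model}, and suppose that:
\begin{enumerate}
\item[(i)] every covariate is supported on a single block;
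\item[(ii)] $\lmin(G_{n,i})\pto\infty$ and $\log\lmax(G_{n,i})=o_p(\lmin(G_{n,i}))$ for $i=1,\ldots,K$;
\item[(iii)] the prior density is bounded on $\R^p$, and is continuous and positive at $\beta_0$.
\end{enumerate}
Then $D_n\pto0$.
\end{theorem}

The proof, in Appendix~\ref{proof:bandit}, applies the midpoint identity within each block. In a multi-armed bandit, $d=1$ and $G_{n,i}$ counts the pulls of arm $i$, so (ii) asks only that every count diverge in probability. This case gives \cite[Theorem 2]{du2025}. The case of general $d$ and a single trajectory gives \cite[Theorem 4]{du2025}. That result was not extended to triangular arrays in \cite{du2025} because the required consistency statement was unavailable, an obstacle that does not arise here.

\section{Discussion and Future Work}

For linear Gaussian data, the only probabilistic fact about adaptive sampling that BvM requires is that likelihood ratios have mean one. The rest is algebra on each trajectory. As \cite{du2025} emphasizes, the conclusion describes the shape of the posterior and does not by itself give credible sets frequentist coverage.

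Our argument uses the exactly quadratic log-likelihood. It does not reprove the separate result for exponential family bandits \cite[Theorem 3]{du2025}, where the likelihood itself must first be approximated by a Gaussian. It would be interesting to know whether a midpoint comparison can handle generalized linear models whose information grows at very different rates in different directions.

\newpage
\appendix

\section{Main Theorems}

\subsection{Proof of Theorem \ref{theorem:bvm}}\label{proof:bvm}

Let $V_n=\X_n^\top\X_n/\sigma^2$ and $S_n=\X_n^\top(\y_n-\X_n\beta_0)/\sigma^2$, and let $f,\omega,C$ be as in \eqref{defs}. The sampling rule cancels from the likelihood ratio of $\beta_0+h$ to $\beta_0$, leaving
\[
L_n(h)=\prod_{j=1}^n\frac{\n(y_j;\,x_j^\top(\beta_0+h),\sigma^2)}{\n(y_j;\,x_j^\top\beta_0,\sigma^2)}
=\exp\bigl(h^\top S_n-\tfrac12h^\top V_nh\bigr).
\]
The $j$th denominator is the density of $y_j$ given $(H_{j-1},x_j)$, so the $j$th factor has conditional mean one. Hence $\E L_n(h)=1$ for every $h$.

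The inequalities below are pathwise on the event $\{\lmin(V_n)\ge4\}$, whose probability tends to one by (i). Let $\phi_n$ be the density of $\n(\hat\beta_n-\beta_0,V_n^{-1})$. It is at most $(\det V_n)^{1/2}\le\lmax(V_n)^{p/2}$, and it is proportional to $L_n$ because $\hat\beta_n-\beta_0=V_n^{-1}S_n$. The posterior density of $h=\beta-\beta_0$ is therefore $f\phi_n/Z_n$, where $Z_n=\int f\phi_n\in(0,\infty)$. Since $\int|f/Z_n-f|\,\phi_n=|1-Z_n|\le\int|f-1|\,\phi_n$, the triangle inequality gives\footnote{The corresponding step in \cite{du2025} has $(f-1)_+$ in place of $|f-1|$. The absolute value is needed, since $(f-1)_+$ vanishes identically when the prior density is maximized at $\beta_0$.}
\begin{equation}\label{tv}
D_n=\frac12\int|f/Z_n-1|\,\phi_n\le\int|f-1|\,\phi_n.
\end{equation}

Now compare $h$ with $h/2$. By the formula for $L_n$,
\begin{equation}\label{midpoint}
\frac{\phi_n(h)}{\phi_n(h/2)}=\frac{L_n(h)}{L_n(h/2)}=e^{-h^\top V_nh/4}\,L_n(h/2).
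\end{equation}
Fix $\delta>0$. If $\|h\|>\delta$, then $h^\top V_nh/4\ge(\lmin(V_n)/4-1)\delta^2+\|h\|^2$, and so
\begin{equation}\label{tail}
\phi_n(h)\le r_n\,e^{-\|h\|^2}L_n(h/2),
\qquad\text{where } r_n=\lmax(V_n)^{p/2}\,e^{-(\lmin(V_n)/4-1)\delta^2}.
\end{equation}
The ball $\|h\|\le\delta$ contributes at most $\omega(\delta)$ to the right side of \eqref{tv}. Thus
\begin{equation}\label{final}
D_n\le\omega(\delta)+r_nW_n,
\qquad\text{where } W_n=\int_{\R^p}|f(h)-1|\,e^{-\|h\|^2}L_n(h/2)\,dh.
\end{equation}

The variable $W_n$ is defined on every trajectory, and $\E W_n=C<\infty$ by Tonelli's theorem. So $W_n=O_p(1)$ by Markov's inequality. By (i), $\log r_n=-\lmin(V_n)\,(\delta^2/4+o_p(1))\pto-\infty$. Therefore $D_n\le\omega(\delta)+o_p(1)$ for each $\delta>0$. By (ii), $\omega(\delta)\to0$ as $\delta\to0$, and hence $D_n\pto0$. \qed

\subsection{Proof of Corollary \ref{cor:finite}}\label{proof:finite}

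The derivation of \eqref{final} shows that it holds for every $\delta>0$ whenever $\lmin(V_n)\ge4$, whether or not (i) is satisfied. For each $h$, the product $L_n(h/2)$ is a nonnegative martingale in $n$. By Tonelli's theorem, $W_n$ is a nonnegative martingale with mean $C$. Ville's inequality \cite{ville1939} states that any such martingale satisfies $\p(\sup_nW_n\ge C/\alpha)\le\alpha$, which proves the bound. It also shows that $\sup_nW_n<\infty$ almost surely. If (i) holds almost surely, then $r_n\to0$ almost surely, so $\limsup_nD_n\le\omega(\delta)$ almost surely. Let $\delta\to0$ along a sequence. \qed

\subsection{Proof of Theorem \ref{theorem:bandit}}\label{proof:bandit}

Keep the notation of Appendix~\ref{proof:bvm}, applied to the $n$th trajectory. By (i) and (ii), the event $\{\lmin(V_n)\ge4\}$ again has probability tending to one. On it, $\phi_n$ is the product of its block marginals $\phi_{n,1},\ldots,\phi_{n,K}$, and $\phi_{n,i}$ is a normal density on $\R^d$ with precision matrix $V_{n,i}=G_{n,i}/\sigma^2$.

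For $u\in\R^d$, let $L_{n,i}(u)$ be the value of $L_n$ at the vector with $u$ in block $i$ and zeros elsewhere. Then $\phi_{n,i}\propto L_{n,i}$ and $\E L_{n,i}(u)=1$. Moreover, \eqref{midpoint} and \eqref{tail} hold with $(\phi_{n,i},L_{n,i},V_{n,i},d)$ in place of $(\phi_n,L_n,V_n,p)$. For each $\delta>0$ it follows that
\[
\int_{\|u\|>\delta}\phi_{n,i}(u)\,du
\le\lmax(V_{n,i})^{d/2}\,e^{-(\lmin(V_{n,i})/4-1)\delta^2}\int_{\R^d}e^{-\|u\|^2}L_{n,i}(u/2)\,du.
\]
The last integral has finite mean not depending on $n$, and the factor before it is $o_p(1)$ by (ii). So the left side is $o_p(1)$. If $\|h\|>\sqrt K\delta$, then some block of $h$ has norm greater than $\delta$. Since $f$ is bounded by (iii), inequality \eqref{tv} gives
\[
D_n\le\omega(\sqrt K\delta)+\sup_h|f(h)-1|\sum_{i=1}^K\int_{\|u\|>\delta}\phi_{n,i}(u)\,du
=\omega(\sqrt K\delta)+o_p(1).
\]
Letting $\delta\to0$ completes the proof. \qed

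\end{document}
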